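# MINIMAX ADAPTIVE SEARCH FOR THE CONVEX HULL OF A RANDOM WALK

Claude

*Autonomous unpublished manuscript*

A walk of $N$ exchangeable steps in $\mathbb R^d$ is observed at sequentially chosen times. For fixed $d$, we construct an algorithm that finds the convex hull of the walk exactly, with probability at least $1-\delta$, from $O(\delta^{-1}(\log N)^{2d})$ observations on average. It thereby minimizes all linear and all quasi-concave functions of the walk at once. The algorithm does not know the law of the steps, and no moment, symmetry or continuity condition is imposed. For large $N$ and $N^{-1/2}\le\delta\le1/2$, we give a law of i.i.d. steps, depending on $N$, under which every algorithm needs this order of observations.

## 1. Introduction

Our aim is to determine the cost of global optimization along a vector-valued random path whose law is unknown. Let $x_1,\dots,x_N$ be exchangeable random vectors in $\mathbb R^d$, and put
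$$S_t=x_1+\dots+x_t,\qquad H=\operatorname{conv}\{S_0,\dots,S_N\}.$$
A searcher chooses times $t$ one after another and observes $S_t$. Think of the coordinates as $d$ objective functions. Knowing $H$ is the same as knowing the global minimum of every linear combination of them. Every quasi-concave function of $S_t$ also attains its minimum at a vertex of $H$, even if the function is chosen after the search.

We show that the minimax average number of observations needed to find $H$ with probability $1-\delta$ is of exact order
$$\delta^{-1}(\log N)^{2d}\tag{1.1}$$
for fixed $d$, large $N$ and $N^{-1/2}\le\delta\le1/2$. The upper bound holds for all $\delta$, and one algorithm achieves it for every exchangeable law. The lower bound holds for a law of i.i.d. steps that depends on $N$ and is known to the searcher.

In particular, the diameter of the walk and its farthest point from the origin can be found at polylogarithmic cost. Time may be used as a coordinate, so $O(\delta^{-1}\log^4N)$ observations of a real walk give its greatest convex minorant and $\max_t|S_t|/\sqrt t$. We also obtain a polylogarithmic bound for approximating the hull of a square integrable Lévy process.

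Earlier work on the power of adaptation concerns one real objective with a specified law. For Brownian motion, the best nonadaptive error after $n$ observations has order $n^{-1/2}$ [Ritter (1990)]. Calvin (1997) obtained rates arbitrarily close to $n^{-1}$ by searching in a shrinking window, and asked how much more can be gained by keeping all past information. Calvin, Hefter and Herzwurm (2017) obtained every polynomial rate. Grill, Valko and Munos (2018) reached error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ observations on average, and Calvin (2007) gave a lower bound for arbitrary algorithms.

For the simple symmetric walk, Odlyzko (1995) showed that finding the maximum with certainty takes order $\sqrt N$ observations on average. He also considered searches that may err. See Chassaing, Marckert and Yor (2003) and Baringhaus and Grübel (2006) for further results on simple walks. For Lévy processes, Ivanovs (2018) studied the error of a fixed grid. We know of no earlier polylogarithmic bound for the hull when $d\ge2$.

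The expected number of faces of $H$ is known to be distribution-free for steps in general position. See Baxter (1961), Barndorff-Nielsen and Baxter (1963) and Kabluchko, Vysotsky and Zaporozhets (2017). We borrow the cyclic-shift argument behind this fact. Here it serves to control one-dimensional searches in directions that depend on the path being searched.

Section 2 describes the algorithm. Section 3 proves an estimate for real walks, and Section 4 transfers it to $\mathbb R^d$ to give the upper bound. Section 5 contains the lower bound.

## 2. Notation and the algorithm

An algorithm chooses each time as a function of its earlier observations and of auxiliary randomness independent of the walk. It stops after $\nu$ observations and returns a subset of $\mathbb R^d$. It *fails* if this subset is not $H$. We write $\Lambda=1+\log N$. The letter $C$ denotes absolute constants, and a subscript shows dependence on a parameter.

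A *word* is a finite sequence of steps, and $ab$ is the concatenation of the words $a$ and $b$. Steps carry distinct labels even if their values agree. A random word is *shuffled* if all orderings of a fixed set of steps are equally likely. Every exchangeable law is a mixture of shuffled words, so it suffices to prove upper bounds for these. Given the steps of a shuffled word up to a stopping time, the remaining steps are again shuffled.

Until the end of the proof of Theorem 4.2, we assume that $N$ is a power of 2 and that the vectors $x_i$ are in *general position*. This means that their sums over any $d$ or fewer disjoint nonempty sets of indices are linearly independent. No hyperplane then contains $d+1$ points of the walk. A facet of the hull of $d+1$ or more of these points is described by a pair $(T,u)$. Here $T$ is the set of the $d$ times of its vertices, and $u$ is its inward unit normal.

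The algorithm has one parameter $w$, a power of 2 with $\max(2,d)\le w\le N$. In round $j=0,1,\dots$, set
$$\ell=2^{-j}N,\qquad h=\ell/w .$$
The *cells* are the intervals $[i\ell,(i+1)\ell]$, and the *grid times* are the multiples of $h$. In round 0 the single cell $[0,N]$ is active. Round $j$ runs as follows.

1. Observe the walk at the grid times of the active cells. Let $\widehat H$ be the hull of all points observed so far, and let $f_j$ be its number of facets.
2. If $h=1$ or $f_0+\dots+f_j>w$, return $\widehat H$.
3. For each facet $(T,u)$ of $\widehat H$:
   - Mark the active cells that meet $T$.
   - Give every other active cell a *score*, the least value of $u\cdot S_t$ at its grid times.
   - In each component of $[0,N]\setminus T$, mark the 26 active cells of lowest score, or all of them if there are fewer. Break ties from the left.
4. The halves of the marked cells are the active cells of round $j+1$.

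Each facet marks at most $2d+26(d+1)\le54d$ cells.

The danger is that an unmarked cell contains a point beyond some facet. The walk projected on $u$ must then dip below all its grid values between two neighboring grid times, while many distant points look at least as good as those two neighbors. We show that this has probability $O(1/w)$ for any shuffled real word. Cells compete only within a component of $[0,N]\setminus T$ because rearranging the steps inside a component does not change $u$.

## 3. Near-minimal values of a real walk

In this section the steps are arbitrary real numbers, with no general position assumption. For the word under discussion, $S_t$ denotes the partial sums, including $S_0=0$, and $S^*$ is their minimum. A time $t$ is *$y$-low* if $S_t\le S^*+y$. For a word $a$ of length $n$, put
$$\operatorname{drop}(a)=-S^*,\qquad \operatorname{rise}(a)=S_n-S^*,\qquad \operatorname{osc}(a)=\max_tS_t-S^* .$$
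The word is *$y$-flat* if its drop and rise are both at most $y$. Its *mirror image* $(-x_n,\dots,-x_1)$ traces the same path backward, and so has drop and rise interchanged.

A *descent* is a word whose total is strictly below all its earlier partial sums. An *ascent* is a word with nonnegative partial sums. The empty word is both. Cutting at the first minimum writes each word uniquely as $a=a^-a^+$, a descent followed by an ascent.

**LEMMA 3.1.** *Let $r\ge0$, let $A$ be a positive integer, and consider a shuffled word with $|x_i|>r$ for all $i$. Let $Z$ be the number of $Ar$-low times. Then $EZ$ equals the expected number of $Ar$-flat prefixes, and $EZ^2\le C_A$.*

PROOF. Let $F(y,y')$ be the expected number of ways to write the word as $ab$ with $\operatorname{rise}(a)\le y$ and $\operatorname{drop}(b)\le y'$. Thus $EZ=F(Ar,Ar)$. The map
$$(a^-a^+,\,b^-b^+)\mapsto(b^-a^+,\,a^-b^+)$$
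is an involution, and $b^-a^+$ has the rise of $a$ and the drop of $b$. This proves the first assertion.

For any set of steps, $F$ is subadditive in each argument. Indeed, suppose that $y'<\operatorname{drop}(b)\le y'+y''$. Write $b=eb'$, where $e$ is the shortest prefix with total below $-y'$. Then $\operatorname{drop}(b')\le y''$ and $\operatorname{rise}(ea)=\operatorname{rise}(a)$. The map $(a,b)\mapsto(ea,b')$ is injective, so
$$F(y,y'+y'')\le F(y,y')+F(y,y'').$$
Mirror images give subadditivity in the first argument.

Let $n\ge1$ be the length of the word. Let $Z^+$ count the $Ar$-low times followed by a positive step, and $Z^-$ those preceded by a negative step. A negative step from a low time leads to another low time, so $Z\le1+Z^++Z^-$. Write $F_x$ for $F$ with the step $x$ removed. Summing over the positive steps and using subadditivity,
$$EZ^+\le\frac1n\sum_{x>r}F_x\big(Ar,(A+1)x\big)\le4A(A+1)\cdot\frac1n\sum_{x>r}F_x(r/2,x/2).$$
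The last average is the expected number of $t$ such that
$$\operatorname{rise}(x_1\cdots x_t)\le r/2,\qquad x_{t+1}>r,\qquad S_{t'}\ge S_t+x_{t+1}/2\quad\text{for all }t'>t.$$
There is at most one such $t$, since every longer prefix has rise greater than $r/2$. The mirror image gives the same bound for $Z^-$. Hence $EZ\le1+8A(A+1)$.

Finally, a pair of distinct $Ar$-low times cuts the word as $aeb$, where $e$ is $Ar$-flat and $\operatorname{rise}(a),\operatorname{drop}(b)\le Ar$. Reorder the factors as $eab$. Apply the bound just proved first to the flat prefixes $e$, and then, given $e$, to the rest of the word. The expected number of pairs is at most $(1+8A(A+1))^2$. □

The next proof uses a rearrangement of the kind found in Feller (1971, Section XII.8) and Bertoin (1993), and cyclic shifts as in Spitzer (1956).

**LEMMA 3.2.** *In Lemma 3.1, suppose that $r>0$. For $\mu\ge1$, the probability that some prefix of length at least $\mu$ is $Ar$-flat is at most $C_A\mu^{-1/2}$.*

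PROOF. Fix a level $y$, and condition on the set of the first $n$ steps. Let $X$ count the steps among these that cross between $(-\infty,y)$ and $[y,\infty)$. Cut the word after each crossing. This gives downward pieces $a_1,a_2,\dots$ and upward pieces $b_1,b_2,\dots$, at least $m=\lfloor X/2\rfloor$ of each kind, and a remainder.

For $1\le i,k\le m$, form a new word from three parts:

- the descent $a_1\cdots a_i$;
- the word $b_1\cdots b_k$ in reverse order, which is an ascent;
- the other steps, in their original order.

The new word and the combined length of its first two parts determine all three parts. They in turn determine the old word, one step at a time. When the current sum is at least $y$, read the next step from $a_1\cdots a_i$. Otherwise read it from $b_1\cdots b_k$. If the required source is exhausted, read it from the third part. The indices $i,k$ are then determined too. Therefore $Em^2\le n+1$, and $EX\le1+2\sqrt{n+1}$.

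Every step from $[-Ar,Ar]$ crosses one of the levels $ir$ with $-A\le i\le A+1$. It follows that
$$\sum_{t\le n}P(|S_t|\le Ar)\le C_A\sqrt n.\tag{3.1}$$

Now condition on the set of the first $t$ steps. Each of the $t$ cyclic shifts $x_{i+1}\cdots x_tx_1\cdots x_i$ is shuffled. If this shift is $Ar$-flat, then $|S_t|\le Ar$ and $i$ is $Ar$-low for $x_1\cdots x_t$. By Lemma 3.1,
$$P(x_1\cdots x_t\text{ is }Ar\text{-flat})\le C_A\,t^{-1}P(|S_t|\le Ar).$$
Sum over the ranges $2^i\mu\le t<2^{i+1}\mu$, using (3.1). □

To apply these lemmas to arbitrary words, define the *$r$-skeleton times* by
$$\theta_0=0,\qquad\theta_{i+1}=\min\{t>\theta_i:|S_t-S_{\theta_i}|>r\}.$$
They cut the word into complete pieces and a remainder. Permuting the complete pieces preserves this decomposition. So, given the set of pieces and the remainder of a shuffled word, the totals of the pieces form a shuffled word whose steps exceed $r$ in absolute value. We call it the *$r$-skeleton*. A skeleton time that is $y$-low for the word is also $y$-low for the skeleton. Hence, for every shuffled word and every $r\ge0$,
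$$E\big[(\text{number of }Ar\text{-low }r\text{-skeleton times})^2\big]\le C_A.\tag{3.2}$$

Now fix a positive integer $h$ and a power $w\ge2$ of 2, and put $\ell=wh$. Times are *separated* if any two of them differ by at least $\ell$.

The steps have no given scale, so we read one from the word itself. In a word of length at least $2\ell$, call the last $\ell$ steps the *reference* and the rest the *body*. For $\lambda\in\{1,2,4,\dots,w\}$, cut the reference into $\lambda$ blocks of equal length, called its *$\lambda$-blocks*.

**LEMMA 3.3.** *In a shuffled word, set aside the $\lambda$-block in one specified position. Let $R$ be the second smallest oscillation of the other $\lambda$-blocks, with $R=\infty$ if $\lambda\le2$. Let $V$ be the event that $R>0$ and the body has 11 separated $8R$-low times. Then $P(V)\le C\lambda^{-5}$.*

PROOF. We may assume that $\lambda\ge4$. Condition on a reference with $R>0$, and write $P'$ for the conditional probability. Put $s=R/3$, and let $M$ be the length of the body.

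We first move the low times to the front. Define
$$\sigma_0=0,\qquad\sigma_i=\min\{t\ge\sigma_{i-1}+\ell:S_t\le25s\}.$$
Let $V'$ be the event that $\sigma_{10}\le M$ and $S_t\ge-25s$ for all $t\le\sigma_{10}$.

On $V$, let $t_0<\dots<t_{10}$ be separated $24s$-low times. Let $\theta$ be the last $s$-skeleton time not after $t_0$. It is $25s$-low. Compute the $\sigma_i$ for the word that follows $\theta$. Induction gives $\theta+\sigma_i\le t_i$. Write the body as $aeb$, where $a$ has length $\theta$ and $e$ has length $\sigma_{10}$.

The word $eab$ belongs to $V'$, and $e$ is its prefix up to $\sigma_{10}$. Also, $\theta$ is a $50s$-low $s$-skeleton time of $ab$. The pair $(eab,\theta)$ determines the body. Applying (3.2) to the word after $\sigma_{10}$ gives
$$P'(V)\le CP'(V').\tag{3.3}$$

Call a word of length $\ell$ *quiet* if its $s$-skeleton has fewer than $\lambda/2$ steps. Let $Q$ be the event that the last $\ell$ steps of the body are quiet. Define the martingale $q_t=P'(Q\mid x_1,\dots,x_t)$. For $t\le M-\ell$, $q_t$ is also the conditional probability that the next $\ell$ steps are quiet.

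Let $i\le9$. Suppose that $\sigma_i\le M-\ell$ and that the sums up to $\sigma_i$ are at least $-25s$. Then $|S_{\sigma_i}|\le25s$. For $V'$ to occur, the rest of the body must have a prefix of length at least $\ell$ whose drop and total are both at most $50s$. Either its first $\ell$ steps are quiet, or its $s$-skeleton has a $101s$-flat prefix with at least $\lambda/2$ steps. By Lemma 3.2, the conditional probability of this is at most $q_{\sigma_i}+C\lambda^{-1/2}$. Conditioning successively at $\sigma_0,\dots,\sigma_9$ and using Doob's inequality, we get
$$P'(V')\le(C\lambda^{-1/2})^{10}+P'\big(\max_tq_t>\lambda^{-1/2}\big)\le C\lambda^{-5}+\lambda^{1/2}P'(Q).\tag{3.4}$$

It remains to average $P'(Q)$ over the reference. Cut the last $\ell$ steps of the body into $\lambda$ equal blocks. A block with oscillation at least $R>2s$ contains the end of a skeleton piece. So on $Q$, more than $\lambda/2$ of these blocks have oscillation below $R$. At most one of the $\lambda-1$ reference blocks defining $R$ does.

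Rank these $2\lambda-1$ exchangeable blocks by oscillation, breaking ties at random. On $Q$, all but at most one of the lowest $\lambda/2$ belong to the body. Since $\lambda/(2\lambda-1)\le4/7$,
$$P(R>0,\ Q)\le(\lambda/2)(4/7)^{\lambda/2-1}.$$
Together with (3.3) and (3.4), this proves the lemma. □

Consider a word whose length is a multiple of $h$. Call it *$k$-deceptive* if there are a grid time $\alpha$ and a time $\tau\in(\alpha,\alpha+h)$ such that

- $S_\tau<S_t$ for every grid time $t$, and
- $S_t\le\min(S_\alpha,S_{\alpha+h})$ at $k$ separated times $t$.

**THEOREM 3.4.** *Every shuffled real word whose length is a multiple of $h$ is 13-deceptive with probability at most $C/w$.*

The proof widens the hidden dip by inserting a piece of the reference that has small oscillation. Different inserted lengths give different words, which supplies the factor $1/w$. Lemma 3.3 controls the sum over the possible depths of the dip.

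PROOF. A 13-deceptive word has length at least $12\ell$. Either its body or the body of its mirror image is 12-deceptive. It therefore suffices to bound the probability that the body is 12-deceptive. From now on $S^*$ and low times refer to the body, whose length is $M$.

Suppose that the body is 12-deceptive, and put
$$g=\min(S_\alpha,S_{\alpha+h})-S^*>0 .$$
Let $\rho_\lambda$ be the second smallest oscillation of all the $\lambda$-blocks, with $\rho_1=\infty$. Take the largest $\lambda\le w$ for which $g\le6\rho_\lambda$. If $\lambda=w$, the event of Lemma 3.3 occurs with the last block set aside. This has probability at most $Cw^{-5}$.

Suppose that $\lambda<w$. Let $z$ be a $2\lambda$-block of least oscillation, and let $r$ be the least oscillation of the other $2\lambda$-blocks. Define $R$ as in Lemma 3.3, setting aside the $\lambda$-block that contains $z$. Then $r=\rho_{2\lambda}$ and $R\ge\rho_\lambda$, so
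$$\operatorname{osc}(z)\le r<g/6\le R.$$

We claim that the body has an *$r$-pit*. By this we mean times $\alpha'<\tau'<\alpha'+h$ such that
$$S_{\tau'}\le S^*+3r,\qquad\min(S_{\alpha'},S_{\alpha'+h})>S_{\tau'}+3r.$$
If all grid values exceed $S^*+3r$, take a minimizer and the grid times on either side. Otherwise $S_\tau<S^*+3r$, and $\alpha,\tau$ will do because $g>6r$.

Now fix $\lambda$ and one of the $2\lambda$ positions of $z$, and define $r$ and $R$ from the other blocks as above. Let $G$ be the event that

- $\operatorname{osc}(z)\le r<R$,
- the body has an $r$-pit, and
- the body has 12 separated $6R$-low times.

Condition on the reference outside $z$. This fixes $r$ and $R$. The body followed by $z$ is then a shuffled word of length $M+vh$, where $v=w/(2\lambda)$.

For an ordering in $G$, choose a pit by a fixed rule. Let $\theta$ be the last $r$-skeleton time not after $\tau'$. On $[\theta,\tau']$ the sums stay within $r$ of $S_\theta$. Therefore
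$$\theta>\alpha',\qquad S_\theta\le S^*+4r,\qquad S_{\alpha'+h}>S_\theta+2r.\tag{3.5}$$

For $i=0,\dots,v-1$, remove the first $ih$ steps of $z$ and insert them at time $\theta$. In the new word, $\theta$ is still an $r$-skeleton time. The partial sums of $z$ lie in $[-r,r]$, so by (3.5) the next skeleton time $\theta'$ satisfies
$$ih<\theta'-\theta\le\alpha'+h+ih-\theta<(i+1)h.$$
Thus the new word and $\theta$ determine $i$, and hence the old word.

Consider the first $M$ steps of the new word. Their minimum is at least $S^*-r$, so $\theta$ is $5r$-low for them. The insertion delays the times after $\theta$ by $ih<\ell$ and changes their values by at most $r$. So the first 11 of the separated times stay in $[0,M]$, remain separated, and are $8R$-low.

Let $Z$ be the number of $5r$-low $r$-skeleton times of the body. The injection just constructed, followed by (3.2) and Lemma 3.3, gives
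$$vP(G)\le E[Z\,1_V]\le(EZ^2)^{1/2}P(V)^{1/2}\le C\lambda^{-5/2}.$$
Summing over the positions of $z$ and over the powers $\lambda$ of 2, the total probability is at most
$$Cw^{-5}+\sum_{\lambda<w}2\lambda\cdot\frac{2\lambda}{w}\cdot C\lambda^{-5/2}\le\frac Cw.\qquad\square$$

## 4. Performance of the algorithm

We return to a shuffled word of steps in $\mathbb R^d$ in general position. Let $H_j$ be the hull of the walk at all grid times of round $j$, observed or not. Let $F_j$ be its number of facets.

The $d$ times of a facet $(T,u)$ of $H_j$ cut the word as
$$a\,e_1\cdots e_{d-1}\,b.$$
Put $e_0=ab$, and write $u\cdot e_i$ for the real word obtained by projecting each step of $e_i$ on $u$. Let $D_j$ be the event that $u\cdot e_i$ is 14-deceptive for some facet of $H_j$ and some $0\le i\le d-1$, with the $h$ and $\ell$ of round $j$.

The first bound below is the classical count of Barndorff-Nielsen and Baxter (1963). The second depends on Theorem 3.4 holding for every set of steps, because we must condition on the sums that determine $u$.

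**LEMMA 4.1.** *In every round, $EF_j\le2\Lambda^{d-1}$ and $P(D_j)\le Cd\,\Lambda^{d-1}/w$.*

PROOF. Take an ordering and a facet $(T,u)$ of its hull $H_j$. For $1\le i\le d-1$, let $e_i$ have length $n_ih$. The partial sums of $u\cdot e_i$ vanish at both ends and are positive at the grid times in between. Replace $e_i$ by any one $e_i'$ of its $n_i$ cyclic shifts by a multiple of $h$, and form the ordering
$$e_0\,e_1'\cdots e_{d-1}'.\tag{4.1}$$

The ordering (4.1), the vector $\mathbf n=(n_1,\dots,n_{d-1})$ and $u$ determine the original ordering, the facet and the shifts. Indeed, the cut between $a$ and $b$ is the unique grid minimizer of $u\cdot e_0$. The shift of $e_i$ is found from the unique grid minimizer of $u\cdot e_i'$ in $[0,n_ih)$.

Moreover, $u$ is orthogonal to the totals of $e_1',\dots,e_{d-1}'$. By general position, (4.1) and $\mathbf n$ determine $u$ up to sign. Each facet gives rise to $n_1\cdots n_{d-1}$ choices of shifts, so
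$$EF_j\le\sum_{\mathbf n}\frac2{n_1\cdots n_{d-1}}\le2\Lambda^{d-1}.$$
When $d=1$ the sum has the single term 2.

Suppose that $u\cdot e_i$ is 14-deceptive, with $i\ge1$. Its total is zero, so a cyclic shift changes all its values by the same constant. The first 13 of the 14 separated times are also separated around the cycle. Thus $u\cdot e_i'$ is 13-deceptive for every choice of shift. The word $e_0$ is not shifted at all. So, for a facet that causes $D_j$, one of the $d$ parts of (4.1) always has a 13-deceptive projection.

Now fix $\mathbf n$ and cut a shuffled word into parts of the lengths in (4.1). Condition on the set of steps in each part. This fixes the pair $\pm u$ and leaves each part shuffled. Theorem 3.4 applies to each part and each sign. The same count as before gives
$$P(D_j)\le\sum_{\mathbf n}\frac{2d}{n_1\cdots n_{d-1}}\cdot\frac Cw\le\frac{Cd\,\Lambda^{d-1}}w.\qquad\square$$

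We can now prove the upper bound in (1.1).

**THEOREM 4.2.** *For all $d,N\ge1$ and $0<\delta<1$ there is a randomized algorithm, depending only on $d$, $N$ and $\delta$, with the following properties. For every exchangeable sequence of $N$ steps in $\mathbb R^d$, the hull of the observed points equals $H$ with probability at least $1-\delta$. Moreover,*
$$E\nu\le Cd^3\delta^{-1}(1+\log N)^{2d},$$
*and $\nu\le Cd^3\delta^{-2}(1+\log N)^{2d}$ almost surely.*

PROOF. First keep the assumptions of Section 2. Let $D$ be the union of the events $D_j$ over the rounds with $h>1$. There are at most $2\Lambda$ such rounds, and the sums over $j$ below refer to them. By Lemma 4.1,
$$P(D)\le Cd\,\Lambda^d/w,\qquad E\sum_jF_j\le4\Lambda^d.\tag{4.2}$$

Suppose that $D$ does not occur. We prove two statements by induction, for as long as the algorithm runs:

(a) In round $j$, $\widehat H=H_j$.

(b) After the marking in round $j$, $S_t\in H_j$ for every $t$ outside the marked cells.

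Statement (a) is clear for $j=0$. For $j\ge1$, every unobserved grid point lies in $H_{j-1}$ by (b), and $H_{j-1}\subset\widehat H\subset H_j$. This gives (a).

For (b), it is enough to consider an active unmarked cell. Suppose that it contains a time $\tau$ with $S_\tau\notin H_j$. Then for some facet $(T,u)$, the value $u\cdot S_\tau$ is below all grid values of $u\cdot S$. Let $\alpha$ and $\alpha+h$ be the grid times on either side of $\tau$.

The cell lies in one component of $[0,N]\setminus T$, and 26 other cells in that component have scores no larger than its own. Take every other one of these 27 cells, in order of time. This gives 14 separated times at which
$$u\cdot S_t\le\min(u\cdot S_\alpha,\;u\cdot S_{\alpha+h}).$$
The component belongs to one of the words $e_i$. Since $u\cdot S$ is constant on $T$, the partial sums of $u\cdot e_i$ agree with the corresponding values of $u\cdot S$ up to one additive constant. Hence $u\cdot e_i$ is 14-deceptive, a contradiction. This proves (b).

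When $h=1$ we have $H_j=H$. So the algorithm can fail only if $D$ occurs or $\sum_jF_j>w$. By (4.2) and Markov's inequality, this has probability at most $Cd\,\Lambda^d/w$.

Round $j+1$ has at most $108df_j$ active cells. By the stopping rule,
$$\nu\le(w+1)\Big(1+108d\min\Big(w,\sum_jf_j\Big)\Big)\le Cdw^2.$$
Off $D$ we have $f_j=F_j$. The expectation of the minimum is therefore at most $4\Lambda^d+wP(D)\le Cd\,\Lambda^d$. Hence $E\nu\le Cd^2w\Lambda^d$.

Choose $w$ to be the least power of 2 above $C_0d\,\Lambda^d/\delta$, for a large absolute constant $C_0$. If this exceeds $N$, observe the entire walk. The stated bounds follow.

We remove general position by symbolic perturbation [compare Edelsbrunner and Mücke (1990)], chosen here to preserve exchangeability. The algorithm draws independent standard normal vectors $g_i$. For each $\varepsilon>0$, the steps $x_i+\varepsilon g_i$ are exchangeable and almost surely in general position.

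Every decision in Section 2 is made from signs of determinants in the observed points. These are polynomials in $\varepsilon$, so the run is the same for all sufficiently small $\varepsilon$. The algorithm performs this limiting run by reading each sign from the lowest nonzero coefficient. If the perturbed run succeeds along a sequence $\varepsilon\downarrow0$, then each $S_t$ lies in the hull of the unperturbed observed points. Fatou's lemma transfers the bounds to the limiting run.

Finally, for general $N$, let $N'$ be the largest power of 2 not exceeding $N$. Run the algorithm on the first $N'$ steps and on the last $N'$ steps, each with $\delta/2$. The two ranges cover the walk. □

The theorem applies to continuous time through a standard estimate of the kind used for tightness in Skorokhod space.

**COROLLARY 4.3.** *Let $0<\varepsilon,\delta\le1/2$. There is an algorithm that, for every Lévy process $X$ in $\mathbb R^d$ with $E|X(1)|^2\le1$, finds the closed convex hull of $X([0,1])$ to within Hausdorff distance $\varepsilon$ with probability at least $1-\delta$. It uses at most $C_d\,\delta^{-1}\log^{2d}(1/(\varepsilon\delta))$ observations on average.*

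PROOF. Doob's inequality gives $E\sup_{s\le1/N}|X(s)|^2\le8/N$. Suppose that on an interval $[i/N,(i+1)/N]$ some value of $X$ is farther than $\varepsilon$ from both endpoint values. Then $X$ leaves the closed $\varepsilon$-ball about $X(i/N)$, and within a further time $1/N$ it moves more than $\varepsilon/2$ from its exit position. By the strong Markov property, this happens on some interval with probability at most
$$N\cdot\frac8{N\varepsilon^2}\cdot\frac{32}{N\varepsilon^2}=\frac{256}{N\varepsilon^4}.$$
Take $N=\lceil512/(\delta\varepsilon^4)\rceil$, and apply Theorem 4.2 to $S_t=X(t/N)$ with $\delta/2$. □

## 5. A matching lower bound

**THEOREM 5.1.** *For each $d\ge1$ there are $c_d>0$ and $N_d$ with the following property. For every $N\ge N_d$ there is a law of i.i.d. steps in $\mathbb R^d$ such that, for $N^{-1/2}\le\delta\le1/2$, every algorithm that fails with probability at most $\delta$ under this law satisfies*
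$$E\nu\ge c_d\,\delta^{-1}(\log N)^{2d}.$$

The walk has jumps on about $\log N$ scales, in directions that lie on the moment curve. This creates about $(\log N)^d$ disjoint stretches of time, in each of which a pair of canceling jumps would enlarge the hull. Observing a stretch $n$ times leaves a chance of order $1/n$ of missing such a pair.

PROOF. *The walk.* Put $\eta=1/(64d)$, and fix an integer $B\ge8$ with $e^{-\eta B}\le\eta$. Throughout, $N$ is large. Set
$$J=\lfloor\tfrac14\log_BN\rfloor,\qquad p_j=B^j/N,\qquad m_j=\lfloor\eta/p_j\rfloor,\qquad\xi_j=(1,j,\dots,j^{d-1}).$$
Note that $p_J\le N^{-3/4}$. For $j\le J$ and $t\le N$, let the variables $\zeta_{j,t}$ be independent, equal to $1$ and to $-1$ with probability $p_j$ each, and otherwise 0. Define
$$Y_j(t)=\zeta_{j,1}+\dots+\zeta_{j,t},\qquad S_t=\sum_{j=1}^J\kappa^jY_j(t)\,\xi_j,$$
where $\kappa>0$ is chosen below.

For a sign sequence $\sigma\in\{-1,1\}^j$, let $A(\sigma)$ be the set of times at which
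$$\big(\sigma_1Y_1(t),\dots,\sigma_jY_j(t)\big)\tag{5.1}$$
is lexicographically least. Call $\sigma$ a *pattern* if $j\le J$, $\sigma_1=1$, and $\sigma_i\ne\sigma_{i-1}$ for exactly $d-1$ indices $i$. These indices are its *changes*. The number of patterns is
$$K=\sum_{j\le J}\binom{j-1}{d-1}=\binom Jd,$$
which has order $(\log N)^d$.

For a pattern $\sigma$, let $u_\sigma$ be the coefficient vector of the polynomial $\prod_i(i-\frac12-x)$, the product being over its changes. Then $u_\sigma\cdot\xi_i$ has sign $\sigma_i$ for $i\le j$. The $Y_i(t)$ are integers bounded by $N$. We can therefore choose $\kappa$ so small that, for every pattern and all possible values of the $Y_i$, a lexicographically smaller vector (5.1) gives a strictly smaller value of $u_\sigma\cdot S_t$.

*Good patterns.* For any sign sequence $\sigma$ of length $j$,
$$P\big(A(\sigma)\text{ contains no }m_j\text{ consecutive times}\big)\le3\eta.\tag{5.2}$$
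To see this, condition on the ordered list of nonzero increments of $(Y_1,\dots,Y_j)$, but not on their times. The list determines which intervals of constancy belong to $A(\sigma)$, and the lengths of all the intervals are exchangeable. So the length of the first interval in $A(\sigma)$ has the same law as the length of the initial interval. The latter is below $m_j$ with probability at most $m_j\sum_{i\le j}2p_i\le3\eta$.

Call a pattern $\sigma$ of length $j$ *good* if

- $A(\sigma)$ contains $m_j$ consecutive times, and
- for each change $i$, $Y_i$ is not constant on $A(\sigma_1,\dots,\sigma_{i-1})$.

By (5.2) and independence, the second condition fails at a given $i$ with probability at most
$$3\eta+(1-2p_i)^{m_{i-1}-1}\le3\eta+e^{-\eta B}\le4\eta.$$
So each pattern is good with probability at least $1-4d\eta=15/16$. By Markov's inequality, at least $K/2$ patterns are good with probability at least $7/8$.

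Distinct good patterns of equal length have disjoint sets $A(\sigma)$. Indeed, the first index $i$ at which they differ is a change for one of them. One pattern then selects the minimizers, and the other the maximizers, of a nonconstant function.

For each good $\sigma$ of length $j$, let $I(\sigma)$ be the first block of $m_j$ consecutive times in $A(\sigma)$. Let $I'(\sigma)$ be what remains of it after removing $I(\sigma')$ for all longer good patterns $\sigma'$. The sets $I'(\sigma)$ are pairwise disjoint.

Suppose that $\sigma'$ has length $j+i$ and $A(\sigma')$ meets $A(\sigma)$. Then $A(\sigma'_1,\dots,\sigma'_j)=A(\sigma)$, since both are level sets of $(Y_1,\dots,Y_j)$. Hence $A(\sigma')$ is determined by the last $i$ signs of $\sigma'$. There are thus at most $2^i$ such good patterns, and
$$|I'(\sigma)|\ge m_j-\frac\eta{p_j}\sum_{i\ge1}(2/B)^i\ge\frac\eta{2p_j}.\tag{5.3}$$

*Hidden jumps.* Fix the auxiliary randomness and an array $\zeta$ on which the algorithm succeeds. Delete from $\{0,\dots,N\}$ the observed times and the endpoints of all the blocks $I(\sigma)$. At most $\nu+2K+1$ runs of consecutive times remain. Each run lies entirely inside or entirely outside each block. Keep the runs that lie in some $I'(\sigma)$. For such a run $\rho$, let $n_\rho$ be its size, and put $\pi_\rho=p_j$, where $j$ is the length of $\sigma$.

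Choose $s\le t$ in this run. Both $s-1$ and $t+1$ belong to $I(\sigma)$, so $\zeta_{i,s}=\zeta_{i,t+1}=0$ for all $i\le j$. Form a new array $\zeta'$ by changing two entries:
$$\zeta'_{j,s}=-\sigma_j,\qquad\zeta'_{j,t+1}=\sigma_j.$$
Its probability is at least $p_j^2$ times that of $\zeta$.

The walk changes only at the times $s,\dots,t$. None of these was observed, so the algorithm returns the old hull. At these times the new vector (5.1) is below the old lexicographic minimum. By the choice of $\kappa$, the new points lie outside the old hull. Hence the algorithm fails on $\zeta'$.

The array $\zeta'$ determines $(\zeta,s,t)$. The times $s,\dots,t$ are exactly those at which the walk lies outside the returned set, and $j$ is the least index with $\zeta'_{j,s}\ne0$. Each run offers at least $n_\rho^2/2$ choices of $(s,t)$. Summing over arrays, averaging over the auxiliary randomness, and using the Cauchy–Schwarz inequality,
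$$\delta\ge E\Big[1_{\rm success}\sum_\rho\frac{\pi_\rho^2n_\rho^2}2\Big]\ge E\left[1_{\rm success}\frac{\big(\sum_\rho\pi_\rho n_\rho\big)^2}{2(\nu+3K)}\right].\tag{5.4}$$

We may suppose that $E\nu\le K^2/\delta\le K^2\sqrt N$, since otherwise there is nothing to prove. With probability at least $\frac12-\frac18-\frac18=\frac14$, the algorithm succeeds, $\nu\le8E\nu$, and at least $K/2$ patterns are good. On this event, (5.3) and $p_J\le N^{-3/4}$ give
$$\sum_\rho\pi_\rho n_\rho\ge\frac{\eta K}4-p_J(\nu+2K)\ge\frac{\eta K}8 .$$
It follows from (5.4) that
$$8E\nu+3K\ge\frac{\eta^2K^2}{512\,\delta}.$$
Since $K$ has order $(\log N)^d$, this proves the theorem for large $N$. □

## 6. Final remarks

Apart from its random perturbation, the algorithm needs to carry from one round to the next only the vertices of $\widehat H$ with their times, the marked cells and two counters. Theorem 5.1 allows unlimited memory. For this minimax problem, then, Calvin's question about past information has a definite answer: in the range of (1.1), keeping all of it saves at most a factor depending on $d$.

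The order (1.1) concerns the least favorable law and the whole hull. We have not determined the cost for a particular law, such as the Gaussian, or for a single nonlinear objective given in advance. Nor do we claim that Corollary 4.3 is sharp. If a fixed budget replaces the average cost, our bounds still agree in their dependence on $N$, but they leave a gap between $\delta^{-1}$ and $\delta^{-2}$. The number 26 comes from the proof and has not been optimized.

Our searcher observes the vector $S_t$. It would be interesting to know whether a concave function $\varphi$ of the walk can be minimized at polylogarithmic cost when only the values $\varphi(S_t)$ are observed.
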